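# Anytime Tail Bounds and the Probability of Premature Explosion in Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an information cascade on $n$ nodes whose symmetrized Laplace Hazard matrix has spectral radius at most $1$ at the parameter $\alpha$. Known bounds on the expected influence indicate that it should not become macroscopic before time $T^*=\ln n/(2\alpha)$. We ask how likely it is to do so anyway. We prove that the largest probability, over all such networks, that one influencer infects a fraction $\theta$ of the nodes by time $T^*-t$ is
$$\exp\big(-(I(\theta)+o(1))\,e^{2\alpha t}\big)$$
whenever $t$ and $T^*-t$ are both large. The function $I$ is explicit, and it is multiplied by exactly $4$ for undirected networks. To leading order, each additional influencer multiplies the worst-case probability by $e$. We also give a non-asymptotic bound of the same order, valid for every network and every time, and apply it to standard contagion models.

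## 1 Introduction

A decision maker facing an epidemic or a rumor needs to know how much time is available, and how reliable that estimate is. A deadline that fails once in a hundred outbreaks is very different from one that fails once in a billion. We study this question in the Continuous-Time Information Cascade model [1].

Spectral methods control the *expected* size of a cascade on an arbitrary network. Long-term bounds were obtained in [2, 3]. Scaman, Lemonnier and Vayatis [4] extended them to finite times through the Laplace Hazard matrix and its spectral radius $\rho(s)$. Under a regularity condition, they showed that the influence is $o(n)$ up to any fixed fraction of $T^*=\ln n/(2\alpha)$, where $\rho(\alpha)=1$, and they proposed this period as a safe region for decision makers. Other bounds on the expected epidemic curve appear in [5, 6]. However, expectations control the risk only through Markov's inequality. For exponential delays, [4] bounds the probability of a macroscopic cascade at time $T^*-t$ by $O(\sqrt{\ln n}\,e^{-\alpha t})$.

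Finer estimates exist in other settings. Tails of final cluster sizes are known precisely for Erdős–Rényi and random regular graphs [7, 8, 9]. On arbitrary graphs, the largest percolation cluster has an exponential tail at the scale of its typical size [10]. Fluctuations of the explosion time are understood in mean-field models, with Gumbel laws on the complete graph [11, 12], and variance bounds are available for exponential passage times on general graphs [13]. To our knowledge, the probability of an early explosion on a general network has not been determined.

We show that this probability is doubly exponentially small in $t$, and we compute its exact worst-case rate. Even an exponential tail at the scale of the influence bound of [4] would give an exponent of order only about $e^{\alpha t}$, whereas the true order is $e^{2\alpha t}$. Our method is to condition on the rare event and show that the conditioned cascade still obeys mean-field inequalities, with errors controlled by the logarithm of the probability of the event. We then test the Laplace Hazard matrix against vectors of infection probabilities, an idea taken from [3, 4].

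Section 2 defines the model and the question. Section 3 states the bounds, and Section 4 specializes them to particular models. Section 5 describes the networks that attain them. The proofs are collected after the references.

## 2 Continuous-Time Information Cascades

### 2.1 Propagation and cascade size

Let $\mathcal V$ be a set of $n$ nodes. Each ordered pair $(i,j)$ of distinct nodes carries an independent delay $\tau_{ij}\in[0,+\infty]$. Its law on $[0,+\infty)$ is a measure $p_{ij}$ of mass less than $1$, and $p_{ij}=0$ when there is no edge. The network is *undirected* if $p_{ij}=p_{ji}$ for all $i,j$.

A set $A$ of $n_0\ge1$ influencers is infected at time $0$. The infection time $\tau_i$ is the least total delay along a path from $A$ to $i$. We study the number of new infections
$$N_A(T)=\#\{i\notin A:\tau_i\le T\}.$$
The influence considered in [4] is $n_0+\mathbb E N_A(T)$.

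### 2.2 The Laplace Hazard matrix

**Definition 1** ([4]). *Let $\hat p_{ij}(s)=\int e^{-st}p_{ij}(dt)$, and call $H_{ij}=-\ln(1-\hat p_{ij}(0))$ the hazard of $(i,j)$. The Laplace Hazard matrix and its radius are*
$$\mathcal{LH}_{ij}(s)=H_{ij}\frac{\hat p_{ij}(s)}{\hat p_{ij}(0)},\qquad \rho(s)=\rho\Big(\frac{\mathcal{LH}(s)+\mathcal{LH}(s)^\top}{2}\Big),$$
*with $\mathcal{LH}_{ij}=0$ when $p_{ij}=0$.*

### 2.3 Premature explosion

**Definition 2.** *Fix $\alpha>0$ and $\theta\in(0,1)$. The risk $\mathcal R^{\rm dir}_n(T,n_0)$ is the supremum of $\mathbb P(N_A(T)\ge\theta n)$ over all networks of $n$ nodes with $\rho(\alpha)\le1$ and all sets $A$ of size $n_0$. The risk $\mathcal R^{\rm und}_n(T,n_0)$ is the same supremum over undirected networks.*

We call an explosion *premature* if it occurs at a time $T<T^*$, and we measure its lead by $\omega$:
$$T^*=\frac{\ln n}{2\alpha},\qquad \omega=ne^{-2\alpha T}=e^{2\alpha(T^*-T)}.$$

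## 3 Theoretical bounds for the probability of a premature explosion

### 3.1 Upper bounds on the tail at time $T$

Our first bound is sub-Gaussian.

**Proposition 1.** *If $s>0$ and $\rho(s)<1$, then for all $T,k\ge0$ and $n_0<n$,*
$$\mathbb P(N_A(T)\ge k)\le\exp\Big(\rho(s)n_0-(1-\rho(s))\frac{k^2e^{-2sT}}{n-n_0}\Big).$$

The exponent vanishes exactly when $n_0+k$ equals the influence bound given by [4, Corollary 1] at this $s$. The bound degenerates as $\rho(s)\to1$. The next result covers that case, with no regularity assumption on $\rho$.

**Theorem 1.** *If $\alpha>0$ and $\rho(\alpha)\le1$, then for all $T,k\ge0$,*
$$\mathbb P(N_A(T)\ge k)\le\exp\Big(n_0-\frac{k^3e^{-2\alpha T}}{243\,n^2}\Big).\tag{1}$$

Taking $k=\theta n$ gives a safe horizon at any confidence level.

**Corollary 1.** *Under the same assumptions, for $\delta\in(0,1)$, we have $N_A(T)<\theta n$ with probability at least $1-\delta$ whenever*
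$$T\le T^*-\frac1{2\alpha}\ln\frac{243\,(n_0+\ln(1/\delta))}{\theta^3}.$$

Confidence therefore costs a time of order $\ln\ln(1/\delta)$, against $\ln(1/\delta)$ with Markov's inequality. By a union bound, replacing $n_0$ with $n_0\ln(e^2n/n_0)$ makes the guarantee simultaneous over all sets of $n_0$ influencers. It then holds even if they are chosen with knowledge of every delay.

### 3.2 The exact worst-case risk

Write $\bar\theta=-\ln(1-\theta)$ and define
$$I(\theta)=\begin{cases}\theta(\bar\theta-\theta)&\text{if }\bar\theta\le2\theta,\\ \bar\theta^2/4&\text{otherwise.}\end{cases}\tag{2}$$
The change of formula occurs at $\theta\approx0.797$. Both expressions are convex and increasing, and they differ by $(\bar\theta/2-\theta)^2$. Hence $I$ is convex, increasing and continuously differentiable. Our main result is the following.

**Theorem 2.** *Fix $\alpha>0$ and $\theta\in(0,1)$. Let $n\to\infty$ with $T\to\infty$, $T^*-T\to\infty$ and $n_0=o(n)$. Then*
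$$-\ln\mathcal R^{\rm dir}_n(T,n_0)=\big(I(\theta)\,\omega-n_0\big)_++o(\omega),$$
$$-\ln\mathcal R^{\rm und}_n(T,n_0)=\big(4I(\theta)\,\omega-n_0\big)_++o(\omega).$$

The quantities $T$ and $T^*-T$ may diverge arbitrarily slowly. Since $I(\theta)\sim\theta^3/2$ as $\theta\to0$, the cubic dependence on $k$ in (1) is correct. The coefficient of $n_0$ in (1) is optimal.

The theorem also gives an exchange rate between chance and seeding. In the worst case, an event of probability $e^{-K}$ does the same damage as $K$ additional influencers, to leading order.

## 4 Application to particular contagion models

### 4.1 Fixed transmission pattern

Suppose that every $p_{ij}$ is a multiple of one probability measure $p$ on $(0,\infty)$, and that $\rho(0)\le R$ for a fixed $R>1$. Then $\rho(s)\le R\hat p(s)$, so we may define $\alpha$ by $R\hat p(\alpha)=1$. Exponential delays of rate $\lambda$ give $\alpha=\lambda(R-1)$. Discrete-time cascades of step $T_0$ give $\alpha=(\ln R)/T_0$.

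For one influencer and $\gamma\in(0,1)$, Theorem 1 yields
$$\mathbb P\big(N_A(\gamma T^*)\ge\theta n\big)\le\exp\big(1-\theta^3n^{1-\gamma}/243\big).$$
The power $n^{1-\gamma}$ cannot be improved for any transmission pattern.

**Proposition 2.** *Fix $p$, $R$, $\gamma$ as above and $0<\epsilon<\gamma$. There is $\theta>0$ such that, for all large $n$, some undirected network with pattern $p$, $\rho(0)\le R$ and one influencer satisfies*
$$\mathbb P\big(N_A(\gamma T^*)\ge\theta n\big)\ge\exp(-n^{1-\gamma+\epsilon}).$$

### 4.2 SI and SIR epidemic models

**Corollary 2.** *Consider an SI or SIR epidemic with transmission rate $\beta$ on an undirected graph with adjacency matrix $\mathcal A\ne0$. The number of nodes outside $A$ that have been infected by time $T$ satisfies (1) with $\alpha=\beta\rho(\mathcal A)$.*

For SIR, this bound ignores the benefit of recovery. Random infectious periods correlate the outgoing edges of a node, and our proofs use independence.

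## 5 Extremal networks

The probabilities in Theorem 2 are too small for direct simulation, so we establish tightness by construction. We extend the star-plus-complete-graph networks of [3, 4] with a small, nearly critical core.

Rescale time so that $\alpha=1$. Put $\chi=1$ in the directed case and $\chi=4$ in the undirected case. For small $\delta,\epsilon>0$, set
$$h=\Big\lceil\frac2{\delta^3}\Big((\chi I(\theta)\omega-n_0)_++\epsilon\chi I(\theta)\omega+1\Big)\Big\rceil,\qquad \Sigma=n_0-1+\frac{h\delta^3}2,$$
$$\mu=(2-\bar\theta/\theta)_+,\qquad\kappa=\sqrt{\frac{4(1-\mu)}{\chi\Sigma}}.$$
The network consists of a set $A_0$ of $n_0-1$ influencers, a *core* of $h$ nodes containing the last influencer, and a *bulk* of the remaining $m=n-o(n)$ nodes.

| Edges | Hazard | Delay when finite |
|---|---|---|
| within the core | $(1-\delta/2)/h$ | $0$ |
| within the bulk | $\mu/m$ | $0$ |
| from $A_0$ to the bulk | $\kappa e^T/\sqrt m$ | $T$ |
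| from the core to the bulk | $\delta^2\kappa e^T/(2\sqrt m)$ | $T$ |

In the undirected case, the last two types of edge are present in both directions.

The only rare event needed is that a fraction $\delta$ of the sub-critical core becomes infected. The bulk then explodes with high probability. Atoms are used only for convenience: after decreasing $\kappa$ slightly, one can replace them by densities on very short intervals just after $0$ and just before $T$.

## 6 Conclusion

A single value of the Laplace Hazard radius controls the upper tail of a cascade at every time. The risk of explosion decreases doubly exponentially with the distance to $T^*$, and its worst-case rate is explicit for both directed and undirected networks. For a prescribed transmission pattern, we have identified only the power of $n$ in this rate. Its lower-order factors remain open.

## Mathematical Arguments

### Notation and standard constructions

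Let $\phi(y)=1-e^{-y}$. Define a finite measure $\Lambda_{ji}$ by $\Lambda_{ji}([0,t])=-\ln(1-p_{ji}([0,t]))$. Place *arcs* from $j$ to $i$ whose lengths form a Poisson process of intensity $\Lambda_{ji}$, independently over pairs. The shortest such arc has the law of $\tau_{ji}$, so $\tau_i$ is the distance from $A$ to $i$ in this multigraph. Geodesics are taken in a shortest-path forest chosen by a fixed rule.

An arc of length $\ell$ leaving $j$ *arrives* at time $\tau_j+\ell$. Let $\mathcal F_M$ be generated by the arcs that arrive by time $M$. Given $\mathcal F_M$, the other arcs are Poisson with the original intensity restricted to $\{\tau_j+\ell>M\}$.

We also use the threshold construction [14, 15]. Give the nodes independent standard exponential thresholds $Q_i$, and infect $i$ once the hazard accumulated from its infected in-neighbors reaches $Q_i$. By memorylessness, this produces the same law.

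For $s>0$, let
$$L_{ji}(s)=\int e^{-s\ell}\Lambda_{ji}(d\ell)=\int_0^\infty se^{-st}\Lambda_{ji}([0,t])\,dt.$$
Convexity gives $\Lambda_{ji}([0,t])\le H_{ji}\,p_{ji}([0,t])/\hat p_{ji}(0)$. Thus $L(s)\le\mathcal{LH}(s)$ entrywise, and
$$v^\top L(s)v\le\rho(s)\,v^\top v\qquad\text{for all }v\ge0.\tag{3}$$
This is the only property of $\rho$ used in the upper bounds.

Powers and inequalities of vectors are coordinatewise. The brackets $\langle\cdot,\cdot\rangle$, the norms and the sums over $i$ range over $i\notin A$. Matrix products involve all nodes. By (3),
$$\langle v,L(s)^\top v\rangle\le\rho(s)\big(\|v\|_2^2+n_0\big)\qquad\text{if }v\ge0\text{ and }v=1\text{ on }A.\tag{4}$$

Fix an event $B$ of positive probability that depends on the arcs. Put $K=-\ln\mathbb P(B)$, and write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for probability and expectation given $B$. Jensen's inequality gives the usual entropy bound
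$$\mathbb Ee^Z\le1\ \Longrightarrow\ \tilde{\mathbb E}Z\le K,\tag{5}$$
where $Z$ may involve auxiliary randomness.

For $f:[0,\infty)\to[0,1]$, extended by $f(\infty)=0$, define
$$x_i[f]=\tilde{\mathbb E}f(\tau_i),\qquad y_i[f]=\tilde{\mathbb E}\sum_{j\in\mathcal V}\int f(\tau_j+\ell)\,\Lambda_{ji}(d\ell).$$
With $e_s(t)=e^{-st}$, we have $y[e_s]=L(s)^\top x[e_s]$.

### Inequalities for conditioned cascades: proof of Proposition 1

**Lemma 1.** *For all $v\ge0$ and all $f$ as above,*
$$\langle v,x[f]-y[f]\rangle\le\sqrt{2K\langle v^2,x[f]\rangle}.$$

*Proof.* Let $c\ge0$ vanish on $A$. Reveal the outgoing arcs of the infected nodes in the order of Dijkstra's algorithm. The next node $j$ and its time $\tau_j$ are determined by the arcs already revealed. By the Poisson exponential formula, the factor
$$\prod_{\text{arcs }(j,i,\ell)}\big(1+c_if(\tau_j+\ell)\big)\ \exp\Big(-\sum_ic_i\int f(\tau_j+\ell)\Lambda_{ji}(d\ell)\Big)$$
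has conditional mean $1$. The product of these factors over $j$ therefore has mean $1$.

Every infected $i\notin A$ receives an arc at time $\tau_i$, so (5) gives
$$\sum_i\tilde{\mathbb E}\ln(1+c_if(\tau_i))-\langle c,y[f]\rangle\le K.$$
Use $\ln(1+u)\ge u-u^2/2$ and $f^2\le f$. Then take $c=\lambda v$ outside $A$ and optimize over $\lambda>0$. ∎

Lemma 1 ignores the fact that repeated transmissions to one node are wasted. The next lemma captures this effect for reachability.

**Lemma 2.** *Consider a random digraph on $U\cup\{o\}$ whose edges $(j,i)$ are present independently with probabilities $\phi(G_{ji})$. Let $S\subset U$ be the set reachable from $o$, and let $Y_i(S)=G_{oi}+\sum_{j\in S}G_{ji}$. Define*
$$g(r,c)=\sup_{y\ge0}\big\{\ln(e^{-y}+e^r\phi(y))-cy\big\}\ge0.$$
*Then for all $r_i,c_i\ge0$,*
$$\mathbb E\exp\sum_{i\in U}\big(r_i\mathbf 1_{i\in S}-c_iY_i(S)-g(r_i,c_i)\big)\le1.$$

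*Proof.* Use the threshold construction. For $C\subset U$, we have $S=C$ exactly when both of the following hold:

- $Q_i>Y_i(C)$ for all $i\notin C$;
- $C$ has an ordering $i_1,i_2,\dots$ with $Q_{i_k}\le Y_{i_k}(\{i_1,\dots,i_{k-1}\})$ for all $k$.

Call the second event $O_C$. It depends only on the thresholds in $C$.

Write $g_i=g(r_i,c_i)$. Let $\mathbb P'$ make the thresholds independent and nonnegative, with $\mathbb P'(Q_i>y)=e^{-g_i-(1+c_i)y}$ for $y\ge0$. This law may have an atom at $0$. By the definition of $g$,
$$\mathbb P'(Q_i\le y)\ge e^{r_i-c_iy-g_i}\,\mathbb P(Q_i\le y).$$

Fix $i\in C$ and all the other thresholds. The values of $Q_i$ for which $O_C$ holds form either the empty set or an interval $[0,y]$ with $y\le Y_i(C)$. Changing the laws of the thresholds one at a time therefore gives
$$\mathbb P'(O_C)\ge\mathbb P(O_C)\prod_{i\in C}e^{r_i-c_iY_i(C)-g_i}.$$
For $i\notin C$, the change of law multiplies the probability of $\{Q_i>Y_i(C)\}$ by exactly $e^{-c_iY_i(C)-g_i}$. Multiply these relations and sum over $C$. The result follows from $\sum_C\mathbb P'(S=C)=1$. ∎

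Call a pair of nonnegative vectors $(x,y)$ *admissible* if
$$\langle c,\,x+x^2/2-y\rangle\le K+\tfrac12\langle c^2,x\rangle\qquad\text{for all }c\ge0.\tag{6}$$
Optimizing over multiples of a vector $v\ge0$ then gives
$$\langle v,\,x+x^2/2-y\rangle\le\sqrt{2K\langle v^2,x\rangle}.\tag{7}$$

**Lemma 3.** *Let $s>0$.*

*(a) There is $a\ge x[e_s]$, equal to $1$ on $A$, such that $(a,L(s)^\top a)$ is admissible.*

*(b) Let $M\ge0$ and $f_M=e_s\mathbf 1_{[0,M]}$. There is an admissible pair $(x',y')$, with $x'=0$ on $A$, such that $e^{-sM}x'\ge x[e_s\mathbf 1_{(M,\infty)}]$ and*
$$L(s)^\top\big(x[f_M]+e^{-sM}x'\big)=y[f_M]+e^{-sM}y'.$$

*Proof.* We first show that, for $x\in[0,1]$ and $c\ge0$,
$$\sup_{r\ge0}\{rx-g(r,c)\}\ge cx+cx^2/2-c^2x/2.\tag{8}$$
For $x<1$, choose $e^r=1+c/(1-x)$. The concave function defining $g$ is stationary at $\phi(y)=x/(1+c)$. Hence
$$\begin{aligned}rx-g(r,c)&=(1-x)\ln(1-x)+(1+c)\ln(1+c)-(1+c-x)\ln(1+c-x)\\&=\int_0^x\!\!\int_0^c\frac{dw\,du}{1-u+w}.\end{aligned}$$
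The integrand is at least $1+u-w$, which proves (8). The case $x=1$ follows because the left side of (8) is nondecreasing in $x$.

(a) Keep each arc of length $\ell$ independently with probability $e^{-s\ell}$. Let $a_i$ be the $\tilde{\mathbb P}$-probability that $i$ is reachable from $A$ through kept arcs. Given all the arcs, the geodesic to $i$ is kept with probability $e^{-s\tau_i}$, so $a\ge x[e_s]$.

Under $\mathbb P$, Lemma 2 applies to the kept arcs, with $G=L(s)$ and $A$ merged into $o$. By (5),
$$\sum_i\big(r_ia_i-c_i(L(s)^\top a)_i-g(r_i,c_i)\big)\le K.$$
Optimizing each $r_i$ with (8) gives (6).

(b) We start the thinning at time $M$. Consider only arcs that have not arrived by time $M$. Keep such an arc leaving $j$ with probability $e^{-s(\tau_j+\ell-M)}$ if $\tau_j\le M$, and with probability $e^{-s\ell}$ otherwise. Let $S$ be the set of nodes with $\tau_i>M$ that are reachable from $\{j:\tau_j\le M\}$ through kept arcs. Put
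$$Y_i=\sum_{j:\tau_j\le M}\int\mathbf 1_{\tau_j+\ell>M}\,e^{-s(\tau_j+\ell-M)}\Lambda_{ji}(d\ell)+\sum_{j\in S}L_{ji}(s),$$
and let $x_i'=\tilde{\mathbb P}(i\in S)$ and $y_i'=\tilde{\mathbb E}Y_i$. The stated identity follows from these definitions. If $M<\tau_i<\infty$, the part of the geodesic arriving after $M$ is kept with probability $e^{-s(\tau_i-M)}$, which gives the lower bound on $x'$.

Given $\mathcal F_M$, Lemma 2 applies with $U=\{i:\tau_i>M\}$. Its sum can be extended to all $i\notin A$, because the added terms $-c_iY_i-g(r_i,c_i)$ are nonpositive. Average over $\mathcal F_M$ and conclude as in (a). ∎

We record two consequences for the vector $a$. Taking $c=a$ in (6) gives
$$\langle a,\,a-L(s)^\top a\rangle\le K.\tag{9}$$
If $\rho(s)\le1$, taking $c=a/2$ and using (4) gives
$$\|a\|_3^3\le8K+4n_0.\tag{10}$$

*Proof of Proposition 1.* Take $B=\{N_A(T)\ge k\}$, which we may assume has positive probability. By (9) and (4), $(1-\rho(s))\|a\|_2^2\le K+\rho(s)n_0$. Also $\sum_ia_i\ge ke^{-sT}$, so $\|a\|_2^2\ge k^2e^{-2sT}/(n-n_0)$. ∎

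### The non-asymptotic bound: proofs of Theorem 1 and Corollary 2

In the proofs of Theorems 1 and 2, we rescale time so that $\alpha=1$. Write $L=L(1)$ and $D=K+n_0$.

**Lemma 4.** *If $\rho(1)\le1$, then for every $M\ge0$,*
$$\|x[e_1\mathbf 1_{(M,\infty)}]\|_3^3\le72De^{-M}.$$

*Proof.* Apply Lemma 3(b) with $s=1$. Set $u=x[f_M]$, $b=e^{-M}x'$ and $v=u+b$. By (4), Lemma 1 and (7),
$$\begin{aligned}n_0\ge\langle v,L^\top v-v\rangle&=\langle v,y[f_M]-u\rangle+e^{-M}\langle v,y'-x'\rangle\\&\ge\tfrac12e^M\langle v,b^2\rangle-\sqrt{2K\langle v^2,u\rangle}-\sqrt{2K\langle v^2,b\rangle}.\end{aligned}$$
The two square roots sum to at most $2\sqrt{K\|v\|_3^3}$. Since $u\le x[e_1]$, (10) gives $\|v\|_3^3\le4(8D+\|b\|_3^3)$. Therefore
$$\tfrac12e^M\|b\|_3^3\le n_0+4\sqrt{K(8D+\|b\|_3^3)}\le n_0+16K+2D+\tfrac14\|b\|_3^3.$$
It follows that $e^M\|b\|_3^3\le72D$. Finally, $b\ge x[e_1\mathbf 1_{(M,\infty)}]$. ∎

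*Proof of Theorem 1.* For every $t\ge0$,
$$\mathbf 1_{t\le T}\le e^{-t}+\int_0^Te^M\,e^{-t}\mathbf 1_{t>M}\,dM.$$
Minkowski's inequality, (10) and Lemma 4 give, for any event $B$ and any $T\ge0$,
$$\|x[\mathbf 1_{[0,T]}]\|_3\le2D^{1/3}+\tfrac32(72D)^{1/3}(e^{2T/3}-1)\le(243De^{2T})^{1/3}.$$
By Hölder's inequality,
$$\tilde{\mathbb E}N_A(T)\le(243\,n^2De^{2T})^{1/3}.\tag{11}$$
Taking $B=\{N_A(T)\ge k\}$ proves (1). ∎

*Proof of Corollary 2.* In the SI model, discard delays longer than $T$. Then $\Lambda_{ji}(d\ell)=\beta\mathcal A_{ji}\mathbf 1_{\ell\le T}\,d\ell$, so (3) holds with $\beta\rho(\mathcal A)/s$ in place of $\rho(s)$. Recovery only removes transmissions, so the bound extends to SIR. ∎

### The sharp constant: proof of the upper bounds on the risk in Theorem 2

Consider any sequence of networks with $\rho(1)\le1$, and let $B=\{N_A(T)\ge\theta n\}$. With $\chi$ as in Section 5, we must show that
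$$K+n_0\ge(\chi I(\theta)-o(1))\,\omega.\tag{12}$$
We may restrict to those $n$ for which $K+n_0\le4I(\theta)\omega$. Recall that $\omega=ne^{-2T}\to\infty$ and $T\to\infty$. Put
$$J=(T/2,T],\qquad\xi=x[\mathbf 1_J],\qquad\zeta=y[\mathbf 1_J].$$
The next lemma shows that conditioning on $B$ cannot prevent late transmissions from being wasted.

**Lemma 5.** $\sum_i(\xi_i-\phi(\zeta_i))_+=o(n)$.

*Proof.* **Step 1: few geodesics have many late nodes.** For $\tau_i\in J$, let $d_i$ be the number of nodes on the geodesic to $i$, including $i$, that are infected during $J$. Let $d=\lceil e^{3T/2}\rceil$, and let $N^{\rm deep}$ count the nodes with $d_i>d$.

One of the sets $\{i:d_i=k\}$, for $1\le k\le d$, has at most $n/d$ elements. All nodes counted by $N^{\rm deep}$ are within distance $T/2$ from that set. There are at most $(ed)^{n/d}$ sets of size at most $n/d$. Applying Theorem 1 to each of them gives, for fixed $\delta>0$,
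$$\tilde{\mathbb P}(N^{\rm deep}\ge\delta n)\le e^K(e^2d)^{n/d}\exp(-\delta^3ne^{-T}/243)\to0.$$
Here we used $K=O(ne^{-2T})$ and $(n/d)\ln(e^2d)=O(Tne^{-3T/2})$. Thus $\tilde{\mathbb E}N^{\rm deep}=o(n)$.

**Step 2: silencing a sparse random set.** Let $U=\{i\notin A:\xi_i>\phi(\zeta_i)\}$. Choose $W\subset U$ by including each node with probability $\pi=e^{-7T/4}$, independently of everything else. Let $W'=\{i\in W:\tau_i>T/2\}$. Delete all arcs leaving $W'$, and call the resulting infection times $\tau'$. Then $\tau'\ge\tau$, with equality at the nodes infected by time $T/2$. Define
$$X_i=\mathbf 1_J(\tau_i'),\qquad Z_i=\sum_{j\notin W'}\int\mathbf 1_J(\tau_j'+\ell)\Lambda_{ji}(d\ell).$$

For $j\notin W'$, the time $\tau_j'$ does not depend on the arcs entering $W'$. Condition on $W$, on $\mathcal F_{T/2}$ and on all arcs not entering $W'$. Under $\mathbb P$, the $X_i$ for $i\in W'$ are then independent Bernoulli variables with means $\phi(Z_i)$. For $i\in W\setminus W'$ we have $X_i=0$. Hoeffding's lemma gives, for $\lambda>0$,
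$$\mathbb E\exp\sum_{i\in W}\big(\lambda(X_i-\phi(Z_i))-\lambda^2/8\big)\le1.$$
By (5),
$$\sum_{i\in U}\tilde{\mathbb E}\big[X_i-\phi(Z_i)\mid i\in W\big]\le\frac K{\pi\lambda}+\frac{\lambda n}8.$$

The variable $Z_i$ is at most $\sum_j\int\mathbf 1_J(\tau_j+\ell)\Lambda_{ji}(d\ell)$, which does not depend on $W$ and has $\tilde{\mathbb E}$-mean $\zeta_i$. By concavity, $\tilde{\mathbb E}[\phi(Z_i)\mid i\in W]\le\phi(\zeta_i)$.

If $\tau_i\in J$ and $d_i\le d$, then $X_i=1$ unless $W$ contains one of the other late nodes on the geodesic to $i$. This exception has probability at most $d\pi$. Hence
$$\sum_{i\in U}(\xi_i-\phi(\zeta_i))\le\tilde{\mathbb E}N^{\rm deep}+nd\pi+\frac K{\pi\lambda}+\frac{\lambda n}8.$$
Both $d\pi$ and $K/(\pi n)$ are $O(e^{-T/4})$. Taking $\lambda=e^{-T/8}$ completes the proof. ∎

*Proof of (12).* Fix $\eta\in(0,1)$, and fix $C\ge2$ with $C^2/4\ge I(\theta)+I'(\theta)$. Below, $n$ is large depending on $\eta$, and the constants in $O(\cdot)$ depend only on $\theta$.

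**Step 1: a test vector.** We separate early and late infections. Let $L'=L(1+\eta)$, and take $a$ from Lemma 3(a) with $s=1+\eta$. Put $\psi=e_1-e_{1+\eta}$ and $b=x[\psi]$. Since $L\ge L'$ and $a\ge x[e_{1+\eta}]$,
$$L^\top(a+b)-L'^\top a\ge(L-L')^\top x[e_{1+\eta}]+L^\top x[\psi]=y[\psi].\tag{13}$$

Let $\psi_T=\psi(T)$, so that $\psi_T\sim e^{-T}$. For large $n$, $\psi$ decreases on $J$, so $\psi_1=\psi-\psi_T\mathbf 1_J$ takes values in $[0,1]$. For $i\notin A$, set
$$\bar\zeta_i=\min(\zeta_i,C),\qquad u_i=\max(\xi_i,\bar\zeta_i/2),\qquad w_i=x_i[\psi_1]+\psi_Tu_i,$$
and let $w=0$ on $A$. Then $w\ge b$. Our test vector is $v=a+w$, and (13) gives
$$L^\top v-v\ge(L'^\top a-a)+(y[\psi]-w).\tag{14}$$

Observe that $\psi(t)\le\eta te^{-t}=\eta\int_0^\infty e^{-t}\mathbf 1_{t>M}\,dM$ and that $\psi_T^3n=o(\omega)$. Thus (10) and Lemma 4 give
$$\|a\|_3=O(\omega^{1/3}),\qquad\|b\|_3\le\|w\|_3=O(\eta\,\omega^{1/3}).\tag{15}$$

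Outside $A$, we have $(u-\zeta)_+=(\xi-\zeta)_+$, and so
$$y[\psi]-w=\big(y[\psi_1]-x[\psi_1]\big)+\psi_T(\zeta-u)_+-\psi_T(\xi-\zeta)_+.$$
For $z\ge0$, apply Lemma 1 to the pair $(z,\psi_1)$ and to the pair $(z\mathbf 1_{\xi>\zeta},\psi_T\mathbf 1_J)$. Both functions are at most $\psi$, so
$$\langle z,y[\psi]-w\rangle\ge\psi_T\langle z,(\zeta-u)_+\rangle-2\sqrt{2K\langle z^2,b\rangle}.\tag{16}$$

We now estimate $\Gamma=\langle w,L^\top v-v\rangle$ from both sides.

**Step 2: an explosion forces $\Gamma$ to be large.** Define
$$q(x,y)=\max_{t\ge x}\,t(y-t)_+.$$
The maximum is attained at $t=\max(x,y/2)$. The function $q$ is nondecreasing in $y$, and it is $C$-Lipschitz in $x$ when $y\le C$. Moreover, $q(x,-\ln(1-x))=I(x)$.

Pair (14) with $w$. Use (7) for the first term and (16) for the second. By (15) and Hölder's inequality, the square roots are $O(\eta\omega)$. Since $w\ge\psi_Tu$,
$$\Gamma\ge\psi_T^2\sum_iq(\xi_i,\bar\zeta_i)-O(\eta\omega).$$

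By Lemma 5, replacing $\xi_i$ with $\xi_i'=\min(\xi_i,\phi(\zeta_i))$ changes this sum by $o(n)$. If $\zeta_i\le C$, then $q(\xi_i',\bar\zeta_i)\ge I(\xi_i')$. Otherwise $q(\xi_i',\bar\zeta_i)=C^2/4$. In both cases, by convexity of $I$ and the choice of $C$,
$$q(\xi_i',\bar\zeta_i)\ge I(\theta)+I'(\theta)(\xi_i'-\theta).$$
By (11), $\tilde{\mathbb E}N_A(T/2)=O(ne^{-T/3})$, so $\sum_i\xi_i'\ge\theta n-o(n)$. Since $n_0=o(n)$ and $\psi_T^2n\sim\omega$, we obtain
$$\Gamma\ge\big(I(\theta)-O(\eta)-o(1)\big)\omega.\tag{17}$$

**Step 3: the spectral constraint bounds $\Gamma$.** For any network, (4) gives $\langle v,L^\top v-v\rangle\le n_0$. Together with (14), this yields
$$\Gamma\le n_0+\langle a,a-L'^\top a\rangle+\langle a,w-y[\psi]\rangle\le n_0+K+O(\sqrt\eta\,\omega).$$
The last inequality uses (9), (16) with $z=a$, and (15).

For an undirected network, $L$ is symmetric. Let $\Phi(z)=z^\top z-z^\top Lz$, which is nonnegative for $z\ge0$ by (3). Since $w=0$ on $A$,
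$$0\le\Phi(a/2+w)=\tfrac14\Phi(a)-\Gamma.$$
By (9), $\Phi(a)\le n_0+\langle a,a-L'^\top a\rangle\le n_0+K$. Hence $4\Gamma\le n_0+K$.

Combine these bounds with (17). Letting $n\to\infty$ and then $\eta\to0$ proves (12). ∎

### Tightness: proofs of the lower bounds in Theorem 2 and of Proposition 2

*Proof of the lower bounds on the risk in Theorem 2.* Consider the network of Section 5. Its parameters satisfy
$$0\le\mu<1,\qquad 4(1-\mu)I(\theta)=(\bar\theta-\mu\theta)^2,\qquad\Sigma\ge(1+\epsilon)\chi I(\theta)\omega.$$
Also $h\to\infty$ and $h=O(\omega)$.

**The spectral constraint.** Let $V_0,V_1,V_2$ be the Euclidean norms of a vector $v$ on $A_0$, the core and the bulk. By Cauchy–Schwarz, the edges between blocks contribute to $v^\top\mathcal{LH}(1)v$ at most
$$\begin{aligned}\sqrt\chi\,\kappa\Big(\sqrt{n_0-1}\,V_0+\tfrac{\delta^2}2\sqrt h\,V_1\Big)V_2&\le2\sqrt{1-\mu}\,V_2\sqrt{V_0^2+\tfrac\delta2V_1^2}\\&\le V_0^2+\tfrac\delta2V_1^2+(1-\mu)V_2^2.\end{aligned}$$
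The edges within blocks contribute at most $(1-\delta/2)V_1^2+\mu V_2^2$. Thus $\rho(1)\le1$.

**The core.** Put $k=\lceil\delta h\rceil$ and $r=(1-\delta/2)/h$. At least $k$ core nodes are infected at time $0$ if, for every $j<k$, the $j$-th smallest of the $h-1$ core thresholds is at most $jr$.

Condition on exactly $k-1$ thresholds lying in $[0,kr]$. These are independent and stochastically smaller than uniform variables on that interval. For uniform variables, the required event has probability $1/k$, because there are $k^{k-2}$ parking functions of length $k-1$ [16]. The core event therefore has probability at least
$$\frac1k\,\mathbb P\big({\rm Bin}(h-1,\phi(kr))=k-1\big)=\exp\big(-h\,{\rm kl}(\delta,\phi(\delta-\delta^2/2))-o(h)\big),$$
where ${\rm kl}$ is the Bernoulli relative entropy. Since $\phi(\delta-\delta^2/2)=\delta-\delta^2+O(\delta^3)$, this entropy equals $(1+O(\delta))\delta^3/2$.

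**The bulk.** On the core event, each bulk node receives at time $T$ an external hazard of at least
$$\frac{\kappa e^T\Sigma}{\sqrt m}\ge\sqrt{\frac{4(1-\mu)\Sigma}{\chi\omega}}\ge y_0:=\sqrt{1+\epsilon}\,(\bar\theta-\mu\theta).$$
The concave function $t\mapsto\phi(y_0+\mu t)-t$ is positive at $0$ and at $\theta$. It is therefore bounded away from zero on $[0,\theta']$ for some $\theta'>\theta$.

The infected fraction $t$ of the bulk is at least the fraction of bulk thresholds below $y_0+\mu t$. By the Glivenko–Cantelli theorem, $t>\theta'$ with probability tending to $1$. Since $m\sim n$, we conclude that
$$-\ln\mathbb P(N_A(T)\ge\theta n)\le(1+O(\delta))\big((\chi I(\theta)\omega-n_0)_++\epsilon\chi I(\theta)\omega\big)+o(\omega).$$
Let $n\to\infty$, and then $\delta,\epsilon\to0$. ∎

*Proof of Proposition 2.* Choose $\alpha'<\alpha$ with $\gamma\alpha'/\alpha>\gamma-\epsilon/2$. Since $R\hat p(\alpha')>1$, there are $\eta\in(0,1/2)$ and $0<u_0<u_1$ such that
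$$(1-\eta)^3(R-2\eta)\int_{[u_0,u_1]}e^{-\alpha'u}p(du)\ge1.\tag{18}$$

Take one influencer, $h=\lceil n^{1-\gamma+\epsilon/2}\rceil$ hubs and $m=n-h-1$ bulk nodes. Use the following symmetric hazards:

- $\eta/\sqrt h$ between the influencer and each hub;
- $\eta/\sqrt{hm}$ between each hub and each bulk node;
- $(R-2\eta)/m$ between bulk nodes.

The three corresponding matrices have norms at most $\eta$, $\eta$ and $R-2\eta$, so $\rho(0)\le R$. All hazards tend to zero, so $\Lambda_{ji}([0,t])\ge(1-\eta)H_{ji}\,p([0,t])$ for large $n$.

For some constant $c>0$, the influencer directly infects all the hubs by time $u_1$ with probability at least $(c/\sqrt h)^h$. On this event, from time $2u_1$ onward, each bulk node has received a hazard of at least $y_0=c\sqrt{h/m}$.

Use thresholds for the bulk. Since $my_0$ grows polynomially in $n$, Chernoff bounds on a geometric grid show that, with probability tending to $1$, the fraction of thresholds below $y$ is at least $(1-\eta)^2y$ for all $y\in[y_0,\eta]$. The infected fraction $f(t)$ of the bulk then satisfies, for $t\ge2u_1$,
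$$f(t)\ge(1-\eta)^2\min\Big\{\eta,\ y_0+(1-\eta)(R-2\eta)\int_{[u_0,u_1]}f(t-u)\,p(du)\Big\}.$$

We claim that $f(t)\ge\frac14y_0e^{\alpha'(t-3u_1)}$ for every $t\ge2u_1$ at which the right side is at most $\eta/4$. This is immediate on $[2u_1,3u_1]$, and (18) extends it by induction in steps of length $u_0$.

By the choice of $\alpha'$, $y_0e^{\alpha'\gamma T^*}\to\infty$. As $f$ is nondecreasing, $f(\gamma T^*)\ge\eta/4$ for large $n$. The proposition follows with $\theta=\eta/8$, since $h\ln h=o(n^{1-\gamma+\epsilon})$. ∎
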